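# Lower tail of the decoding error probability of the random parity-check matrix ensemble over the erasure channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chan, Fu and Xiong computed the average decoding error probabilities of the random parity-check matrix ensemble over the $q$-ary erasure channel. We ask how rare the better-than-average codes of length $n$ are. Fix $q$, the erasure probability, the list size and a rate above the corresponding expurgation rate. We prove that under unambiguous, maximum likelihood or list decoding, at most a fraction $q^{-\Omega(n^2)}$ of the matrices improves on the average by a fixed factor. If the rate is also below the critical rate, the same holds for a certain exponentially small relative improvement. Hence, above the expurgation rate, no ensemble whose entropy is within $o(n^2)$ of the maximum improves these averages, even in the leading constant. At every fixed rate, we also show that a random linear code exceeds the Gilbert–Varshamov distance, or its analogue for a fixed generalized Hamming weight, by a linear amount with probability at most $q^{-\Omega(n^2)}$. For square $q\ge49$, list size one and an open set of parameters, algebraic geometry codes show that the order $n^2$ is exact along infinitely many lengths.

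## 1 Introduction

### 1.1 Background

The $q$-ary erasure channel erases each transmitted symbol independently with probability $\varepsilon$. The receiver is left with the set of codewords that agree with the unerased symbols. *Unambiguous decoding* fails if this set has more than one element, and *list decoding* with list size $q^\ell$ fails if it has more than $q^\ell$ elements. *Maximum likelihood decoding* guesses one element uniformly. For linear codes, Shen and Fu [12] expressed all three error probabilities through the numbers of incorrigible erasure sets.

Let $\mathcal R_{m,n}$ be the uniform ensemble of $m\times n$ matrices $H$ over $\mathbb F_q$, and let $C_H=\ker H$. Chan, Fu and Xiong [2] found the three average error probabilities of $\mathcal R_{m,n}$ and their exponents. For unambiguous decoding they also found the variance. They deduced that, at suitable high rates below capacity, the ratio of the error probability of $C_H$ to the average is close to $1$ with probability $1-q^{-\Omega(n)}$.

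An improvement of these averages must come from codes for which the ratio is below $1$, so it is natural to count such codes. For constant composition codes with independent codewords, Tamir, Merhav, Weinberger and Guillén i Fàbregas [14] gave doubly exponential bounds on the probability of drawing an atypically good code; see also [15]. A linear code contains far less randomness, since every matrix has probability $q^{-mn}$.

For linear codes, Barg and Forney [1] determined the typical minimum distance, with exponentially small failure probability. Hao, Huang, Livshyts and Tikhomirov [6] approximated its distribution up to an error $e^{-\Omega(\sqrt n)}$, and Doron et al. [3] obtained two-sided discrepancy estimates. We know of no earlier bound of order $q^{-\Omega(n^2)}$ for beating either the average error probability or the Gilbert–Varshamov distance.

There is an obstacle to such a bound. Prescribing a few codewords or parity checks costs only $q^{-O(n)}$ and can change the error probability substantially. Likewise, the high normalized moments of the weight distribution are unbounded, as Linial and Mosheiff showed [10]. We prove that, above the expurgation rate, a cheap conditioning can raise the error probability but cannot appreciably lower it.

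### 1.2 Statement of the main results

Throughout, $q$, $0<R<1$ and $0<\varepsilon<1$ are fixed, $m=\lfloor(1-R)n\rfloor$, and $H$ is uniform in $\mathcal R_{m,n}$. As in [2], the error probabilities of $C_H$ are written $P_{\rm ud}(H,\varepsilon)$, $P_{\rm mld}(H,\varepsilon)$ and $P_{\rm ld}(H,\ell,\varepsilon)$. Replacing $H$ by $\mathcal R_{m,n}$ denotes the average. Put $r=\ell+1$ and
$$\mathsf h_Q(x)=x\log_Q(Q-1)-x\log_Qx-(1-x)\log_Q(1-x).$$
The *expurgation rate* and the *critical rate* for list size $q^\ell$ are
$$R_{\rm ex}=1-\mathsf h_{q^r}(\omega^*),\qquad R_{\rm cr}=\frac{1-\varepsilon}{1-\varepsilon+q^r\varepsilon},\qquad\text{where }\ \omega^*=\frac{(q^r-1)\varepsilon}{1+(q^r-1)\varepsilon}.$$
One has $R_{\rm ex}<R_{\rm cr}$.

**Theorem 1.** *Fix $\ell\ge0$ and suppose that $R>R_{\rm ex}$.*

1. *For every $\delta>0$ there is $c>0$ such that, for all large $n$,*
$$\mathbb P\Big(P_{\rm ld}(H,\ell,\varepsilon)<(1-\delta)\,P_{\rm ld}(\mathcal R_{m,n},\ell,\varepsilon)\Big)\le q^{-cn^2}.\tag{1}$$
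2. *If also $R<R_{\rm cr}$, there is $c>0$ such that (1) holds with $\delta=q^{-cn}$ for all large $n$.*
3. *With $R_{\rm ex}$ and $R_{\rm cr}$ taken at $\ell=0$, both statements hold for $P_{\rm ud}$ and for $P_{\rm mld}$.*

For example, take $q=2$, $\varepsilon=1/4$ and $\ell=0$. The concentration theorem of [2] covers $0.6\le R<0.75$, and Theorem 1 covers all $R>0.279$.

**Corollary 1.** *Fix $\ell\ge0$ and $R>R_{\rm ex}$. Let $\nu_n$ be distributions on $m\times n$ matrices whose entropy in base $q$ is $mn-o(n^2)$. Then*
$$\mathbb E_{\nu_n}P_{\rm ld}(H,\ell,\varepsilon)\ge(1-o(1))\,P_{\rm ld}(\mathcal R_{m,n},\ell,\varepsilon).$$
*For $\ell=0$ the same holds for $P_{\rm ud}$ and $P_{\rm mld}$.*

Thus, in this range, the formulas of [2, Theorem 1] are asymptotic lower bounds for every ensemble obtained by prescribing $o(n)$ rows and columns. They are also asymptotic lower bounds for every expurgation that retains a fraction $q^{-o(n^2)}$ of the matrices.

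The next result holds at all rates. Let $d_r(C)$ be the smallest support size of an $r$-dimensional subcode of $C$. Define $\omega_r\in(0,1-q^{-r})$ by $\mathsf h_{q^r}(\omega_r)=1-R$. Then $d_1$ is the minimum distance and $\omega_1$ is the relative Gilbert–Varshamov distance.

**Theorem 2.** *Fix $r=\ell+1\ge1$ and $\eta>0$. There is $c>0$ such that, for all large $n$,*
$$\mathbb P\big(d_r(C_H)>(\omega_r+\eta)n\big)\le q^{-cn^2}.$$
*In particular, $P_{\rm ld}(H,\ell,\varepsilon)\ge\varepsilon^{(\omega_r+\eta)n}$ with probability at least $1-q^{-cn^2}$.*

The matrix $H$ has full rank with probability at least $1/4$. So Theorems 1 and 2 also hold for a uniformly random $[n,n-m]_q$ code.

Our third result shows that neither theorem extends to all codes, and that $n^2$ cannot be replaced by a larger order.

**Theorem 3.** *Let $q\ge49$ be a square and $\ell=0$. Suppose that*
$$\omega^*+\frac1{\sqrt q-1}<1-R<\mathsf h_q(\omega^*).\tag{2}$$
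*These inequalities define a nonempty open set of pairs $(R,\varepsilon)$, on which $R_{\rm ex}<R<R_{\rm cr}$. There is $\gamma>0$ such that, for infinitely many $n$, with probability at least $q^{-n^2}$ we have both*
$$P_{\rm ud}(H,\varepsilon)\le q^{-\gamma n}P_{\rm ud}(\mathcal R_{m,n},\varepsilon)\qquad\text{and}\qquad d_1(C_H)>(\omega_1+\gamma)n.$$
*The first inequality may be taken to hold for $P_{\rm mld}$ as well.*

**Remark 1.** Theorem 1 has three further limits, valid for every $q$.

(a) It has no counterpart for the upper tail when $R<1-\varepsilon$. With probability $q^{-rm}$ the first $r$ columns of $H$ vanish. Then $P_{\rm ld}(H,\ell,\varepsilon)\ge\varepsilon^r$, whereas the average tends to zero.

(b) It fails for $R<R_{\rm ex}$, where a typical code is exponentially better than the average. For $q=2$ and $\ell=0$ this appears in [11]; the short argument is recalled in Section 5. At these rates Theorem 2 gives the correct exponent.

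(c) For unambiguous decoding, $\delta$ cannot be superexponentially small. Let $P=P_{\rm ud}(H,\varepsilon)$ have variance $\sigma^2$, so that $\sigma^2\ge q^{-O(n)}$ by [2, Theorems 4 and 5]. Since $0\le P\le1$, we have $\mathbb E(\mathbb EP-P)_+\ge\sigma^2/2$. Hence $P<\mathbb EP-\sigma^2/4$ with probability at least $\sigma^2/4$.

To prove Theorems 1 and 2, we suppose that the exceptional set of matrices is large and pass to a piece on which it is evenly spread. This is a standard device, used for example in [5, 9]. We show that on this piece the nullities of almost all erasure sets have the correct low moments. The tool is a weak form of the global hypercontractive inequalities of Khot, Minzer and Safra [8], Ellis, Kindler and Lifshitz [4], and Evra, Kindler and Lifshitz [5], for which we give a direct proof. Inclusion–exclusion, adapted to the piece, then shows that the exceptional matrices are on average no better than the ensemble, a contradiction.

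Section 2 collects preliminaries, and Section 3 proves three results on large subsets of $\mathcal R_{m,n}$. Theorems 1, 2 and 3 are proved in Sections 4, 5 and 6. The hypercontractive inequality is proved in the Appendix, Section 7. Section 8 concludes.

## 2 Preliminaries

Vectors are columns. The letter $K$ denotes constants that are independent of $n$, and $K_q$ denotes constants that depend only on $q$. Their values may change between occurrences.

### 2.1 Decoding error probabilities and entropy functions

For $E\subseteq[n]$, let $\mathbb F_q^E$ be the space of vectors supported in $E$, and put $X_E=\dim(C_H\cap\mathbb F_q^E)$. If $E$ is erased, exactly $q^{X_E}$ codewords remain possible.

Let $p_{i,r}(H)$ be the fraction of $i$-sets $E$ with $X_E\ge r$, and let $\bar p_{i,r}$ be its mean. In the notation of [2, 12], $\binom ni p_{i,r}(H)$ is the number $I_i^{(r-1)}(C_H)$ of $q^{r-1}$-incorrigible $i$-sets. With $B_i=\binom ni\varepsilon^i(1-\varepsilon)^{n-i}$ we have
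$$P_{\rm ld}(H,r-1,\varepsilon)=\sum_iB_i\,p_{i,r}(H),\qquad P_{\rm mld}(H,\varepsilon)=\sum_{r\ge1}\frac{q-1}{q^r}P_{\rm ld}(H,r-1,\varepsilon),\tag{3}$$
and $P_{\rm ud}(H,\varepsilon)=P_{\rm ld}(H,0,\varepsilon)$.

For $0\le t\le1$ define
$$\phi_j(t)=\mathsf h_{q^j}\big((1-q^{-j})t\big).$$
This function is strictly increasing and strictly concave, with $\phi_j(0)=0$ and $\phi_j(1)=1$. Hence $\phi_j(t)>t$ on $(0,1)$.

Consider a sequence that is identically zero with probability $1-t$, and otherwise has independent uniform entries in $\mathbb F_q$. Its first $j$ entries have entropy $j\phi_j(t)$ in base $q$. The sequence is stationary, so $\phi_j(t)$ is nonincreasing in $j$.

Define $t_j$ by $\phi_j(t_j)=1-R$. Then
$$0<t_1\le t_2\le\cdots<1-R,\qquad \omega_r=(1-q^{-r})t_r.$$
Finally put $t^*=q^r\varepsilon/(1-\varepsilon+q^r\varepsilon)$. Then $R_{\rm cr}=1-t^*$ and $R_{\rm ex}=1-\phi_r(t^*)$. In particular, $R>R_{\rm ex}$ if and only if $t_r<t^*$.

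### 2.2 Gaussian binomial coefficients and nullities

The number ${a\brack k}$ of $k$-dimensional subspaces of $\mathbb F_q^a$ lies between $q^{k(a-k)}$ and $K_q\,q^{k(a-k)}$ for $0\le k\le a$. Put $(T)_k=\prod_{j=1}^k(1-q^{-j})$.

Let $X$ be the nullity of a uniform $a\times i$ matrix, and put $u=a-i$. For $\max(0,-u)\le k\le i$, the rank formula [2, Lemma 2] reads
$$\mathbb P(X=k)=q^{-k(u+k)}\frac{(T)_a(T)_i}{(T)_{u+k}(T)_k(T)_{i-k}}.\tag{4}$$
For these $k$ and for $0\le d\le i$ we therefore have, with implied constants depending only on $q$,
$$\mathbb P(X=k)\asymp q^{-k(u+k)},\qquad \mathbb E{X\brack d}={i\brack d}q^{-ad}\asymp q^{-d(u+d)}.\tag{5}$$
Write $\pi(a,i,r)=\mathbb P(X\ge r)$, so that $\bar p_{i,r}=\pi(m,i,r)$.

**Lemma 1.** *Fix $r\ge1$, and let $i<m+r$ be sufficiently large. If $0\le b\le i/4$ and $0\le\kappa<r$, then*
$$\pi(m-b,\,i-b-\kappa,\,r-\kappa)\ge(1-2q^{-i/2})\,\bar p_{i,r}.$$

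*Proof.* Deleting $\kappa$ columns lowers the nullity by at most $\kappa$, so we may take $\kappa=0$. For $r\le k\le i/4$, replacing $(m,i)$ by $(m-b,i-b)$ multiplies (4) by at least
$$\frac{(T)_{i-k}}{(T)_{i-b-k}}\ge1-q^{-(i-b-k)}\ge1-q^{-i/2}.$$
By (5), the values $k>i/4$ contribute a fraction $q^{-\Omega(i^2)}$ of $\bar p_{i,r}$. ∎

We also need a $q$-analogue of the Bonferroni inequalities. Put
$$\Theta_{k,j}(x)=q^{j(j-1)/2}{k+j\brack k}{x\brack k+j}.$$

**Lemma 2.** *For integers $x,k\ge0$ and even $L\ge2$,*
$$0\le\mathbf 1_{x=k}-\sum_{j=0}^{L-1}(-1)^j\Theta_{k,j}(x)\le\Theta_{k,L}(x).$$

*Proof.* The case $x\le k$ is immediate. For $y=x-k\ge1$ we have $\Theta_{k,j}(x)=q^{j(j-1)/2}{x\brack k}{y\brack j}$. The recurrence ${y\brack j}={y-1\brack j-1}+q^j{y-1\brack j}$ gives
$$\sum_{j=0}^{L-1}(-1)^jq^{j(j-1)/2}{y\brack j}=-q^{L(L-1)/2}{y-1\brack L-1}.$$
It also gives ${y-1\brack L-1}\le{y\brack L}$, and the lemma follows. ∎

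### 2.3 Restrictions and functions of low degree

The characters of $\mathbb F_q^{a\times a'}$ are $\chi_\Xi(M)=\psi(\operatorname{tr}\Xi^{\mathsf T}M)$, where $\psi$ is a fixed nontrivial additive character. A function has *degree at most $d$* if its Fourier expansion involves only matrices $\Xi$ of rank at most $d$. For example, a function of $M|_D$ has degree at most $\dim D$.

A *restriction* is a set
$$\rho=M_0+\operatorname{Hom}(\mathbb F_q^{a'}/V,\,U),\qquad V\le\mathbb F_q^{a'},\quad U\le\mathbb F_q^a.$$
It prescribes $Mx$ for $x\in V$ and $y^{\mathsf T}M$ for $y\in U^\perp$. Its *order* is $\dim V+\operatorname{codim}U$. A restriction is itself a copy of a matrix space, so degrees and restrictions make sense inside it. Orders add under repeated restriction.

Call $g\ge0$ *$d$-flat* if its mean on every restriction of order at most $d$ is at most $1$.

**Lemma 3.** *Fix $d\ge0$ and $\eta>0$. There is $c>0$ such that the following holds for all large $N$ and all $a,a'\le N$. If $g$ is a $d$-flat function on $\mathbb F_q^{a\times a'}$ with $g\le q^{cN^2}$, and $F$ has degree at most $d$, then*
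$$\mathbb E\big[g|F|^2\big]\le q^{\eta N}\,\mathbb E|F|^2.$$

The proof is given in Section 7. Its only use is in Lemma 4(b), which could also be derived from the level-$d$ inequality [5, Theorem 1.14].

## 3 Three results on large subsets of $\mathcal R_{m,n}$

For a set $\mathcal A$ and a restriction $\rho$ that meets it, $\mathbb E_\rho$ and $\mathbb E_{\mathcal A}$ denote uniform averages over $\rho$ and over $\mathcal A\cap\rho$. We use $\mathbb P_\rho$ and $\mathbb P_{\mathcal A}$ in the same way.

**Lemma 4.** *Fix $J\ge1$ and $\gamma>0$. There is $c>0$ such that, for large $n$, every $\mathcal A\subseteq\mathcal R_{m,n}$ with $\mathbb P(\mathcal A)\ge q^{-cn^2}$ meets a restriction $\rho$ of order at most $\gamma n$ with the following properties.*

(a) *If $f\ge0$ depends only on $H|_D$, where $\dim D\le J$, then $\mathbb E_{\mathcal A}f\le q^{\gamma n}\,\mathbb E_\rho f$.*

(b) *If $F$ has degree at most $J$ on $\rho$, then $|\mathbb E_{\mathcal A}F|^2\le q^{\gamma n}\,\mathbb E_\rho|F|^2$.*

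*Proof.* Put $\gamma'=\gamma/(J+1)$, and choose $\rho$ to maximize
$$\mathbb P(\mathcal A\mid\rho)\,q^{-\gamma'n\operatorname{ord}(\rho)}.$$
Comparison with the whole space gives $\mathbb P(\mathcal A\mid\rho)\ge q^{-cn^2}$ and $\operatorname{ord}(\rho)\le cn/\gamma'$. The latter is at most $\gamma n$ when $c\le\gamma\gamma'$. By maximality, the function
$$g=q^{-J\gamma'n}\,\mathbf 1_{\mathcal A}/\mathbb P(\mathcal A\mid\rho)$$
is $J$-flat on $\rho$, and it is at most $q^{cn^2}$.

The level sets of $H|_D$ in $\rho$ are restrictions of $\rho$ of order at most $J$, which proves (a). For (b), use
$$|\mathbb E_{\mathcal A}F|^2\le\mathbb E_{\mathcal A}|F|^2=q^{J\gamma'n}\,\mathbb E_\rho\big[g|F|^2\big]$$
and apply Lemma 3 with $N=n$ and $\eta=\gamma'$. ∎

The second result describes what a restriction does to one erasure set. It removes equally many rows and columns, and it removes one further column only in exchange for a codeword.

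**Lemma 5.** *Let $\rho=H_0+\operatorname{Hom}(\mathbb F_q^n/V,U)$ have order $b$, and let $|E|=i\ge b$. There are subspaces $S_E\le\mathbb F_q^E$, $V_E\le V\cap\mathbb F_q^E$ and $Z_E\le U$, and integers $b_E,\kappa_E\ge0$ with $b_E+\kappa_E\le b$, such that*
$$S_E\cap V=0,\qquad\dim S_E=i-b_E-\kappa_E,\qquad\dim U/Z_E=m-b_E.$$
*Every $H\in\rho$ satisfies $HS_E\subseteq U$ and $HV_E=Z_E$. The nullity $X'_E$ of the induced map $S_E\to U/Z_E$ satisfies*
$$X_E\ge\kappa_E+X'_E.$$
*For uniform $H\in\rho$, the map $H|_{S_E}$ is uniform in $\operatorname{Hom}(S_E,U)$.*

*Proof.* The space $W_E=\{x\in\mathbb F_q^E:H_0x\in U\}$ has dimension at least $i-\operatorname{codim}U$. Put
$$V_E=W_E\cap V,\qquad Z_E=H_0V_E,\qquad\kappa_E=\dim V_E-\dim Z_E,\qquad b_E=\operatorname{codim}U+\dim Z_E.$$
Choose $S_E\le W_E$ of dimension $i-\operatorname{codim}U-\dim V_E$ with $S_E\cap V_E=0$. Every $H\in\rho$ maps $W_E$ into $U$ and agrees with $H_0$ on $V_E$. Its kernel on $S_E\oplus V_E$ therefore has dimension $\kappa_E+X'_E$. Uniformity follows from $S_E\cap V=0$. ∎

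Fix these choices and put
$$N_{E,d}={X'_E\brack d},\qquad\mu_{E,d}=\mathbb E_\rho N_{E,d}.$$
For a $d$-dimensional subspace $D\le S_E$, define
$$\xi_{E,D}=q^{d(m-b_E)}\,\mathbf 1_{HD\subseteq Z_E}.$$
This function depends only on $H|_D$, and $\mathbb E_\rho\xi_{E,D}=1$. Its average over $D$ is $N_{E,d}/\mu_{E,d}$. For $d\le J$, Lemma 4(a) gives
$$\mathbb E_{\mathcal A}\xi_{E,D}\le q^{\gamma n},\qquad\mathbb E_{\mathcal A}N_{E,d}\le q^{\gamma n}\mu_{E,d}.\tag{6}$$
The third result sharpens the last bound to an asymptotic equality for most $E$.

**Lemma 6.** *Fix $J\ge1$ and $\theta>0$. There are $\gamma_0,\theta'>0$ such that the following holds for every fixed $0<\gamma\le\gamma_0$ and all large $n$. Let $\mathcal A$ and $\rho$ be as in Lemma 4. Suppose that $1\le d\le J$ and $\phi_d(i/n)\ge1-R+\theta$. Then all but a fraction $q^{-\theta'n}$ of the $i$-sets $E$ satisfy*
$$\big|\mathbb E_{\mathcal A}N_{E,d}-\mu_{E,d}\big|\le q^{-\theta'n}\mu_{E,d}.\tag{7}$$

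*Proof.* The hypothesis implies $i\ge t_1n$. Take $\gamma_0\le\min(t_1/4,\theta/16)$, and let $b\le\gamma n$ be the order of $\rho$. Below, $E$ is a uniform $i$-set and $D$ is a uniform $d$-dimensional subspace of $S_E$. The pair $(E',D')$ is an independent copy of $(E,D)$.

**Step 1: discarding subspaces of small support.** Given $E$, a fixed subspace $G\le\mathbb F_q^E$ of dimension $j\le d$ satisfies
$$\mathbb P(G\le D\mid E)\le{d\brack j}\Big/{\dim S_E\brack j}\le Kq^{-j(i-b)}.\tag{8}$$
The joint support of $j$ uniform vectors of $\mathbb F_q^E$ has size $\operatorname{Bin}(i,1-q^{-j})$. So for $\zeta>0$, Hoeffding's inequality gives
$$\#\Big\{G\le\mathbb F_q^E:\ \dim G=j,\ \big||\operatorname{supp}G|-(1-q^{-j})i\big|>\zeta n\Big\}\le2q^{ji}e^{-2\zeta^2n}.\tag{9}$$

Put $w_j=\lceil(1-q^{-j})i-\zeta n\rceil$. By uniform continuity, we can fix $0<\zeta<t_1/4$, independently of $i$ and $\gamma$, so that for large $n$
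$$\mathsf h_{q^j}(w_j/n)\ge\phi_j(i/n)-\theta/2\ge1-R+\theta/2\qquad(1\le j\le d).\tag{10}$$
The second inequality uses $\phi_j\ge\phi_d$.

Call $D$ *regular* if, for each $1\le j\le d$, all its $j$-dimensional subspaces have support size at least $w_j$. By (8) and (9), $D$ is irregular with probability at most $Kq^{Jb}e^{-2\zeta^2n}$.

**Step 2: a second moment under $\rho$.** Let $a_E\in\{-1,1\}$ be the sign of $\mathbb E_{\mathcal A}N_{E,d}-\mu_{E,d}$, and put
$$F=\operatorname*{avg}_{E,D}\ a_E\,\mathbf 1_{D\text{ regular}}\,(\xi_{E,D}-1).$$
This function has degree at most $d$ on $\rho$.

Let $j=\dim\big(D'\cap(D+V)\big)$. If $j=0$, then $\xi_{E,D}$ and $\xi_{E',D'}$ are independent under $\rho$. In general, take a complement $D''$ of $D'\cap(D+V)$ in $D'$. Then $H|_{D''}$ is independent of $H|_D$. Keeping only the condition $HD''\subseteq Z_{E'}$ gives $\mathbb E_\rho[\xi_{E,D}\xi_{E',D'}]\le q^{jm}$. Consequently
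$$\mathbb E_\rho F^2\le\sum_{j=1}^dq^{jm}\,\mathbb P\Big(D'\text{ regular},\ \dim\big(D'\cap(D+V)\big)=j\Big).\tag{11}$$

Fix $(E,D)$. The event in (11) requires $D'$ to contain a $j$-dimensional subspace $G\le D+V$ with $|\operatorname{supp}G|\ge w_j$. There are at most $q^{j(d+b)}$ such subspaces. For each of them, the support lies in $E'$ with probability at most $\binom i{w_j}/\binom n{w_j}$.

Now use (8), the inequality $\binom iw(q^j-1)^w\le q^{ji}$, and (10). They give
$$\mathbb P(G\le D')\le\frac{Kq^{jb}}{\binom n{w_j}(q^j-1)^{w_j}}\le K(n+1)\,q^{jb-jn(1-R+\theta/2)}.$$
Since $m\le(1-R)n$ and $b\le\theta n/16$, it follows that
$$\mathbb E_\rho F^2\le Kn\sum_{j=1}^dq^{j(2b-\theta n/2)}\le Kn\,q^{-3\theta n/8}.$$

**Step 3: passing to $\mathcal A$.** Lemma 4(b) gives $|\mathbb E_{\mathcal A}F|\le q^{-\theta n/8}$ for large $n$. The irregular subspaces are controlled by (6) and Step 1. Together these estimates yield
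$$\operatorname*{avg}_E\left|\frac{\mathbb E_{\mathcal A}N_{E,d}}{\mu_{E,d}}-1\right|\le q^{-\theta n/8}+Kq^{(J+1)\gamma n}e^{-2\zeta^2n}.$$
Decrease $\gamma_0$ so that $q^{(J+1)\gamma_0}\le e^{\zeta^2}$. The right side is then at most $q^{-2\theta'n}$, for some $\theta'>0$ that is independent of $\gamma$ and $i$. Markov's inequality finishes the proof. ∎

## 4 Proof of Theorem 1

### 4.1 The lower tail of the incorrigible set distribution

We first prove a statement that does not involve $\varepsilon$.

**Theorem 4.** *Fix $r\ge1$ and $t_r<\tau<1-R$.*

1. *For every $\tau<\tau'<1-R$ there is $c>0$ such that, for large $n$, with probability at least $1-q^{-cn^2}$,*
$$p_{i,r}(H)\ge(1-q^{-cn})\,\bar p_{i,r}\qquad\text{for all }\tau n\le i\le\tau'n.$$
2. *For every $\delta>0$ there is $c>0$ such that, for large $n$, with probability at least $1-q^{-cn^2}$,*
$$p_{i,r}(H)\ge(1-\delta)\,\bar p_{i,r}\qquad\text{for all }i\ge\tau n.$$

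*Proof.* All estimates below are uniform in $i$, so by a union bound it suffices to treat one $i$. We may assume $i<m+r$, since otherwise $p_{i,r}(H)=1$.

Let $\mathcal A$ be the set where the asserted inequality fails, and suppose that $\mathbb P(\mathcal A)\ge q^{-cn^2}$. We specify $J$ and $\theta$ in each part, and then choose $\gamma$ and $c$ small, in that order. Apply Lemmas 4–6. Call $E$ *good* if (7) holds for every $d\le J$ that satisfies the hypothesis of Lemma 6. All but a fraction $Jq^{-\theta'n}$ of the $i$-sets are good.

We shall bound $\mathbb P_{\mathcal A}(X_E\ge r)$ from below for good $E$. If $\kappa_E\ge r$, this probability is $1$. Otherwise put
$$s=r-\kappa_E,\qquad u=m-i+\kappa_E.$$
Then $1\le s\le r$ and $u+s\ge1$. Under $\rho$, the variable $X'_E$ is the nullity of a uniform matrix whose number of rows exceeds its number of columns by $u$. Lemmas 5 and 1 give
$$\mathbb P_{\mathcal A}(X_E\ge r)\ge\mathbb P_{\mathcal A}(X'_E\ge s),\qquad\mathbb P_\rho(X'_E\ge s)\ge(1-2q^{-i/2})\,\bar p_{i,r}.\tag{12}$$
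It remains to compare the two probabilities of the event $X'_E\ge s$.

**Part 1.** Take $J=r+1$, $\theta=\phi_r(\tau)-(1-R)$ and $\gamma<(1-R-\tau')/2$. For good $E$, (7) holds with $d=s$. Lemma 2 with $k=s$ and $L=2$, together with (6), gives
$$\mathbb P_{\mathcal A}(X'_E\ge s)\ge(1-q^{-\theta'n})\,\mu_{E,s}-Kq^{\gamma n}\mu_{E,s+1}.$$
By (5) we have $\mu_{E,s+1}\le K_q\,q^{-u}\mu_{E,s}$, where $u\ge m-\tau'n$. Also $\mu_{E,s}\ge\mathbb P_\rho(X'_E\ge s)$.

Use (12) and average over $E$. We obtain
$$\mathbb E_{\mathcal A}\,p_{i,r}\ge(1-q^{-\theta''n})\,\bar p_{i,r}$$
for some $\theta''>0$ that is independent of $c$. For $c<\theta''$ this contradicts the definition of $\mathcal A$.

**Part 2.** Choose a large even $L$, depending only on $q$ and $\delta$. Put $J=r+2L$, and fix $\tau'$ with $\max(\tau,t_J)<\tau'<1-R$. By Part 1 we may assume $i\ge\tau'n$. Take $\theta=\phi_J(\tau')-(1-R)$. For good $E$, (7) now holds for every $1\le d\le J$.

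Let $s\le k<s+L$ and $0\le j\le L$. Since $u+k\ge1$, (5) gives
$$\mathbb E_\rho\Theta_{k,j}(X'_E)\le K_q\,q^{-k(u+k)-j(u+k)-j(j+1)/2}\le K_q\,q^{-j^2/2}\,\mathbb P_\rho(X'_E=k).$$
Apply the left inequality of Lemma 2 under $\mathcal A$, then (7), then the right inequality of Lemma 2 under $\rho$. This gives
$$\mathbb P_{\mathcal A}(X'_E=k)\ge\big(1-K_q\,q^{-L^2/2}-K_q\,q^{-\theta'n}\big)\,\mathbb P_\rho(X'_E=k).$$
By (5) again, the omitted values of $k$ have total probability
$$\mathbb P_\rho(X'_E\ge s+L)\le K_q\,q^{-L^2}\,\mathbb P_\rho(X'_E=s).$$
Sum over $k$, use (12), and average over $E$. For sufficiently large $L$ we obtain $\mathbb E_{\mathcal A}\,p_{i,r}\ge(1-\delta/2)\bar p_{i,r}$. This contradicts the definition of $\mathcal A$. ∎

### 4.2 Proof of Theorem 1

Write $\bar P^{(r)}=\sum_iB_i\bar p_{i,r}$. By (5),
$$\bar p_{i,r}\le Kq^{-r(m-i)}\quad\text{for all }i,\qquad\bar p_{i,r}\ge K^{-1}q^{-r(m-i)}\quad\text{for }r\le i\le m.\tag{13}$$
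Moreover,
$$B_i\,q^{-r(m-i)}=q^{-rm}(1-\varepsilon+q^r\varepsilon)^n\;\mathbb P\big(\operatorname{Bin}(n,t^*)=i\big).\tag{14}$$

Since $R>R_{\rm ex}$, we can choose $\tau$ with $t_r<\tau<\min(t^*,1-R)$. Compare the terms with $i<\tau n$ to a single term for which $i/n$ tends to a point of $(\tau,\min(t^*,1-R))$. By (13) and (14), they contribute an exponentially small fraction of $\bar P^{(r)}$. Theorem 4(2) and (3) now prove Part 1.

If $R<R_{\rm cr}$, choose $t^*<\tau'<1-R$. Then (13) and (14) give
$$\bar P^{(r)}\asymp q^{-rm}(1-\varepsilon+q^r\varepsilon)^n.\tag{15}$$
They also show that the terms with $i>\tau'n$ contribute an exponentially small fraction of $\bar P^{(r)}$. Theorem 4(1) proves Part 2.

Unambiguous decoding is the case $r=1$. For maximum likelihood decoding, we use (3) and two further bounds. The first is $P_{\rm mld}\ge(1-1/q)P_{\rm ud}$. The second follows from (13):
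$$\bar p_{i,r}\le\bar p_{i,2}\le Kq^{-(m-i)}\,\bar p_{i,1}\qquad(r\ge2,\ i\le m).\tag{16}$$

For fixed $\delta$, choose $J$ large. The terms $r>J$ contribute at most $q^{-J}\bar P^{(1)}$ to $P_{\rm mld}(\mathcal R_{m,n},\varepsilon)$. The term $r=1$ has been treated above. For $2\le r\le J$, fix $\tau_J\in(t_J,1-R)$. By (16), the terms with $i<\tau_Jn$ contribute $o(\bar P^{(1)})$, and Theorem 4(2) applies to all the others. This proves Part 1 for $P_{\rm mld}$.

Finally, suppose that $R<R_{\rm cr}$ for $\ell=0$. Use (16) for $i\le\tau'n$, and $\bar p_{i,2}\le\bar p_{i,1}$ for $i>\tau'n$. This gives $\bar P^{(2)}\le q^{-\Omega(n)}\bar P^{(1)}$, and hence
$$P_{\rm mld}(\mathcal R_{m,n},\varepsilon)=\big(1-1/q+q^{-\Omega(n)}\big)\bar P^{(1)}.$$
Part 2 for $P_{\rm mld}$ now follows from Part 2 for $P_{\rm ud}$. This completes the proof of Theorem 1. ∎

*Proof of Corollary 1.* Let $\mathcal A$ be the event in (1). The relative entropy of $\nu_n$ with respect to the uniform distribution is $o(n^2)$. By data processing, it is at least $\nu_n(\mathcal A)\,cn^2-1$. Hence $\nu_n(\mathcal A)\to0$ for every fixed $\delta>0$. The other two decoders are treated in the same way. ∎

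## 5 Proof of Theorem 2

Choose $\tau\in(t_r,1-R)$ with $(1-q^{-r})\tau<\omega_r+\eta/2$. Put $i=\lceil\tau n\rceil$, $J=r$ and $\theta=\phi_r(\tau)-(1-R)$.

Let $\mathcal A=\{H:d_r(C_H)>(\omega_r+\eta)n\}$, and suppose that $\mathbb P(\mathcal A)\ge q^{-cn^2}$. For small $\gamma$ and $c$, Lemmas 4–6 give a restriction $\rho$ of order $b\le\gamma n$ and an $i$-set $E$ such that
$$\operatorname*{avg}_D\ \mathbb E_{\mathcal A}\xi_{E,D}\ge\tfrac12.\tag{17}$$
Here $D$ ranges over the $r$-dimensional subspaces of $S_E$.

Suppose that $\mathbb E_{\mathcal A}\xi_{E,D}>0$. Then some $H\in\mathcal A\cap\rho$ satisfies $HD\subseteq Z_E=HV_E$. So there is a linear map $v:D\to V_E$ for which
$$G=\{x-v(x):x\in D\}$$
is an $r$-dimensional subcode of $C_H$ contained in $\mathbb F_q^E$. Since $H\in\mathcal A$, the support size of $G$ exceeds $(1-q^{-r})i+\eta n/2$.

By (9), there are at most $2q^{ri}e^{-\eta^2n/2}$ such subspaces $G$. Each of them determines $D$, by projection to $S_E$ along $V_E$. The total number of subspaces $D$ is at least $q^{r(i-b-r)}$. Using (6), we conclude that the left side of (17) is at most
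$$Kq^{(r+1)\gamma n}e^{-\eta^2n/2}.$$
For small $\gamma$ this contradicts (17), which proves the first assertion.

Erasing the support of an $r$-dimensional subcode makes list decoding fail. Hence $P_{\rm ld}(H,\ell,\varepsilon)\ge\varepsilon^{d_r(C_H)}$, and the second assertion follows. ∎

We now justify Remark 1(b). The expected number of $r$-dimensional subcodes with support size $w$ is at most $\binom nw(q^r-1)^wq^{-rm}$. So with probability tending to $1$, there is no such subcode with $w<(\omega_r-\eta)n$, and by Markov's inequality
$$P_{\rm ld}(H,\ell,\varepsilon)\le n\,q^{-rm}(1-\varepsilon+q^r\varepsilon)^n\;\mathbb P\big(\operatorname{Bin}(n,\omega^*)\ge(\omega_r-\eta)n\big).$$
If $R<R_{\rm ex}$, then $\omega_r>\omega^*$. For small $\eta$, the right side is therefore exponentially smaller than (15). As $\eta\to0$, its exponent tends to that of $\varepsilon^{\omega_rn}$.

## 6 Proof of Theorem 3

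We use algebraic geometry codes and average over divisor classes. This technique, and the use of these codes to beat random coding bounds, are known; see Katsman, Tsfasman and Vlăduţ [7]. We include the estimate that we need.

Put $\alpha=1/(\sqrt q-1)$. At $\varepsilon=1/q$ we have
$$\mathsf h_q(\omega^*)-\omega^*=\log_q(2-1/q),$$
which exceeds $\alpha$ for $q\ge49$. So (2) can be satisfied. Its right inequality says that $R>R_{\rm ex}$, and it gives $\omega_1<\omega^*$. Its left inequality gives $R<R_{\rm cr}$, because $t^*=\omega^*+\omega^*/(q-1)<\omega^*+\alpha$.

For square $q$ there is a sequence of curves over $\mathbb F_q$, of genus $g$ and with $n$ rational points $P_1,\dots,P_n$, such that $n\to\infty$ and $g/n\to\alpha$ [16]. We use the following standard facts [13]. The generating function of effective divisors is
$$\frac{L(z)}{(1-z)(1-qz)},\qquad L(z)=\prod_{j=1}^{2g}(1-\alpha_jz),\qquad|\alpha_j|=\sqrt q.$$
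The number of divisor classes of each degree is $h=q^gL(1/q)$.

Put $a=n-m+g-1$. By (2), $a<n$ for large $n$. In each class of degree $a$, choose a divisor $G$ whose support avoids the points $P_i$. Evaluating the Riemann–Roch space of $G$ at these points gives a code $C_G$. It has dimension at least $n-m$ and minimum distance at least $m-g+1$.

A nonzero codeword with support $S$ of size $w$ comes from a function $f$ with
$$(f)+G=\sum_{i\notin S}P_i+\Delta.$$
Here $\Delta$ is effective, has degree $w-m+g-1$, and avoids the points $P_i$ with $i\in S$. The pair $(S,\Delta)$ determines the class of $G$, and it determines $f$ up to a scalar. For given $S$ and any $0<z<1/q$, the number of possible $\Delta$ is at most
$$z^{-(w-m+g-1)}\,\frac{(1-z)^wL(z)}{(1-z)(1-qz)}.$$

Take $z=(1-1/n)/q$. Then
$$L(z)\le(1+\alpha/n)^{2g}L(1/q)\le Khq^{-g},$$
so this number is at most $Knh(q-1)^wq^{-m}$. Averaged over the $h$ classes, the number $A_w$ of codewords of weight $w\ge1$ is therefore at most $Kn\binom nw(q-1)^wq^{-m}$. It is zero for $w\le m-g$. Hence some $G$ satisfies
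$$P_{\rm ud}(C_G,\varepsilon)\le\sum_{w\ge1}A_w\varepsilon^w\le Kn\,q^{-m}(1-\varepsilon+q\varepsilon)^n\;\mathbb P\big(\operatorname{Bin}(n,\omega^*)>m-g\big).$$

By (2), $(m-g)/n$ tends to a limit greater than $\omega^*$. So the right side is exponentially smaller than (15), and the relative distance of $C_G$ exceeds $\omega_1$ by a positive constant.

Both properties pass to a subcode of dimension $n-m$. Any $m\times n$ parity-check matrix of that subcode has probability $q^{-mn}\ge q^{-n^2}$. The assertion for $P_{\rm mld}$ follows, after decreasing $\gamma$, from $P_{\rm ud}/2\le P_{\rm mld}\le P_{\rm ud}$. ∎

## 7 Appendix: Proof of Lemma 3

Write $\|F\|^2=\mathbb E|F|^2$, and assume $\eta\le1$. We use induction on $d$, the case $d=0$ being trivial. Let $d\ge1$, and let $c'$ be the constant for $d-1$ and $\eta/2$. Put
$$s=\left\lfloor\frac{\eta N}{24d}\right\rfloor,\qquad t=\left\lceil\frac{50d}{\eta}\right\rceil,\qquad b=\left\lceil\frac{\eta N}{8d^2t}\right\rceil.$$
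Since $sdb=\Omega(N^2)$, we can fix $0<c\le c'$ so that $cN^2+2dN\le sdb$ for large $N$.

Let $\Lambda(a)$ be the least constant such that $\mathbb E[g|F|^2]\le\Lambda(a)\|F\|^2$ for all $g,F$ as in the lemma, on matrices with at most $a$ rows and at most $N$ columns. We must prove that $\Lambda(N)\le q^{\eta N}$.

We shall use one observation twice. Let $\widetilde M=\Pi M$, where $\Pi$ has full row rank. A function of $\widetilde M$ has the same degree as a function of $M$. Also, $\mathbb E[g\mid\widetilde M]$ is $d$-flat and at most $q^{cN^2}$. Indeed, the preimage of a restriction is a disjoint union of restrictions of the same order.

For a subspace $Y$ and a matrix $B$, write $Y^{\mathsf T}B$ for the collection of rows $y^{\mathsf T}B$ with $y\in Y$.

**Step 1: at most $s$ rows.** Group the characters of $F$ by the column space $Y$ of $\Xi$. This writes $F=\sum_YF^Y$ as an orthogonal sum of at most $q^{sd}$ terms. Each $F^Y$ depends only on $Y^{\mathsf T}M$, so flatness gives $\mathbb E[g|F^Y|^2]\le\|F^Y\|^2$. By the Cauchy–Schwarz inequality, $\Lambda(s)\le q^{sd}$.

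**Step 2: a pointwise bound.** Suppose now that there are $a>s$ rows. Let $B$ consist of the last $s$ rows of $M$, and let $M'$ consist of the others. Group the characters by the column space $Y\le\mathbb F_q^s$ of the last $s$ rows of $\Xi$. Again $F=\sum_YF^Y$ is an orthogonal sum of at most $q^{sd}$ terms, with $\dim Y\le d$. The term $F^Y$ depends only on $M'$ and $Y^{\mathsf T}B$.

For $Z\subsetneq Y$ put
$$G_{Y,Z}=\mathbb E\big[\,|F^Y|^2\ \big|\ M',\,Z^{\mathsf T}B\,\big].$$
For any subspace $L$ not containing $Y$, the conditional mean of $|F^Y|^2$ given $(M',L^{\mathsf T}B)$ equals $G_{Y,Y\cap L}$.

For each $M$, run the following procedure, starting from $L=0$. While some $Y\not\subseteq L$ satisfies
$$|F^Y(M)|^2>q^{2sd}\,G_{Y,Y\cap L}(M),\tag{18}$$
replace $L$ by $L+Y$, using a fixed rule to select $Y$. Let $\mathcal B$ be the event that at least $b$ steps occur.

Fix a possible sequence $Y_1,\dots,Y_b$, and put $L_j=Y_1+\dots+Y_j$. The $j$-th instance of (18) is determined by $(M',L_j^{\mathsf T}B)$. By Markov's inequality, its conditional probability given $(M',L_{j-1}^{\mathsf T}B)$ is at most $q^{-2sd}$. A union bound over at most $q^{sdb}$ sequences gives $\mathbb P(\mathcal B)\le q^{-sdb}$.

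Outside $\mathcal B$, the final $L$ has dimension at most $db$. It therefore contains at most $q^{d^2b}$ of the spaces $Y$, and (18) fails for all the others. By the Cauchy–Schwarz inequality, outside $\mathcal B$ we have
$$|F|^2\le2q^{d^2b}\sum_Y|F^Y|^2+2q^{3sd}\sum_Y\sum_{Z\subsetneq Y}G_{Y,Z}.\tag{19}$$

**Step 3: three estimates.** There are at most $q^{2dN}$ matrices of rank at most $d$, so $|F|^2\le q^{2dN}\|F\|^2$ everywhere. Hence
$$\mathbb E\big[g|F|^2\mathbf 1_{\mathcal B}\big]\le q^{cN^2+2dN-sdb}\|F\|^2\le\|F\|^2.\tag{20}$$

Next, $F^Y$ is a function of at most $a-s+d$ independent combinations of rows. The observation gives
$$\mathbb E\big[g|F^Y|^2\big]\le\Lambda(a-s+d)\,\|F^Y\|^2.\tag{21}$$

Finally, we claim that
$$\mathbb E[g\,G_{Y,Z}]\le q^{\eta N/2}\|F^Y\|^2.\tag{22}$$
Extend a basis of $Z$ to a basis of $Y$. Let $M_1$ consist of $M'$ and the rows $y^{\mathsf T}B$ for the basis vectors $y$ of $Z$. Let $M_2$ consist of the rows $y^{\mathsf T}B$ for the remaining basis vectors. Expand
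$$F^Y=\sum_{\Xi_2}F_{\Xi_2}(M_1)\,\chi_{\Xi_2}(M_2).$$
Only nonzero $\Xi_2$ occur, because $Y\not\subseteq Z$. By Parseval's identity, $G_{Y,Z}=\sum_{\Xi_2}|F_{\Xi_2}(M_1)|^2$.

Fix $\Xi_2$ and a nonzero row $x^{\mathsf T}$ of it. For every character $\chi_{\Xi_1}$ occurring in $F_{\Xi_2}$, the rows of $\Xi_1$ together with $x^{\mathsf T}$ span a space of dimension at most $d$. Thus $F_{\Xi_2}$ has degree at most $d-1$ on each restriction $\{M_1x=z\}$. By the observation, $\mathbb E[g\mid M_1]$ is $(d-1)$-flat on that restriction and at most $q^{c'N^2}$. Apply the induction hypothesis there, average over $z$, and sum over $\Xi_2$. This proves (22).

**Step 4: iteration.** Each $Y$ has at most $q^{d^2}$ subspaces, and $3sd\le\eta N/8$. Combining (19)–(22), we get for large $N$
$$\Lambda(a)\le2q^{d^2b}\,\Lambda(a-s+d)+q^{2\eta N/3}\qquad(s<a\le N).$$
At most $t$ iterations reduce the number of rows from $N$ to at most $s$. By Step 1 and the choice of $b$,
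$$\Lambda(N)\le(t+1)\big(2q^{d^2b}\big)^tq^{2\eta N/3}\le Kq^{\eta N/8+2\eta N/3}\le q^{\eta N}.$$
This completes the proof of Lemma 3. ∎

## 8 Conclusion

We have bounded the proportion of the ensemble $\mathcal R_{m,n}$ that improves on its average or typical performance, with all parameters other than $n$ fixed.

(1) Above the expurgation rate, at most a fraction $q^{-\Omega(n^2)}$ of the matrices beats the average error probability by a fixed factor, under any of the three decoding principles. A better ensemble must therefore give up order $n^2$ symbols of entropy.

(2) At every rate, the same bound applies to codes that exceed the Gilbert–Varshamov bound for a fixed generalized Hamming weight by a linear amount.

(3) For square $q\ge49$, list size one and parameters satisfying (2), the order $n^2$ is attained for infinitely many lengths.

We have not determined the constants $c$. Outside the range of Theorem 3, and in particular for $q=2$, we do not decide whether the exceptional events are empty. Whenever one is nonempty, it has probability at least $q^{-n^2}$, so the order $n^2$ is then exact. It would also be interesting to know whether the constant in Theorem 2 can be chosen independently of $\eta$.
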